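\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\lc}{\lambda_c}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Support detection in super-resolution at the optimal noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
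\maketitle

\begin{abstract}
We consider total-variation minimization for $s$ point sources observed through $n=2f_c+1$ Fourier coefficients, with arbitrary noise of norm $\delta$. If the sources are $5/f_c$ apart, the local errors of the estimate have $\ell_2$ norm $O(\delta/\sqrt n)$, whatever the number and the amplitudes of the sources. This rate is optimal. It gains a factor $\sqrt n$ on Fernandez-Granda's support-detection theorem and a factor $\sqrt s$ on its later refinements. We also show that the optimal rate fails at separation $2/f_c$, and that a power of $s$ can still be gained down to $1.27/f_c$.
\end{abstract}

\section{Introduction}
Super-resolution seeks the fine structure of a signal of which only the low frequencies can be measured. We work in the setting of \cite{FG13}. The signal is
\[
x=\sum_{j=1}^s a_j\delta_{t_j},
\]
with nonzero complex amplitudes and support $T=\{t_j\}$ in $\T=\mathbb R/\mathbb Z$. The data are
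\begin{equation}\label{eq:data}
y=\F x+z,\qquad (\F x)(k)=\int_\T e^{-2\pi ikt}\,x(dt)\quad(|k|\le f_c),\qquad \|z\|_2\le\delta .
\end{equation}
Throughout, $f_c\ge1024$ is an integer, $n=2f_c+1$ and $\lc=1/f_c$. A spike of amplitude
\[
\eps:=\delta/\sqrt n
\]
produces data of norm $\delta$, so $\eps$ is the best accuracy that one can hope for.

\begin{definition}[Minimum separation]
$\Delta(T)$ is the smallest wrap-around distance between two distinct points of $T$. If $s=1$ we set $\Delta(T)=1$.
\end{definition}

The estimate $\hat x$ is any solution, among finite complex measures on $\T$, of
\begin{equation}\label{eq:tv}
\min_{\tilde x}\TV{\tilde x}\quad\text{subject to}\quad\|\F\tilde x-y\|_2\le\delta .
\end{equation}
To describe its errors, let $I_j=\{t:|t-t_j|\le0.1649\lc\}$ and $\omega(t)=\min\{1,\dist(t,T)^2/\lc^2\}$, and divide $\T$ into the cells $J_m=[m\lc,(m+1)\lc)$, $0\le m<f_c$. Set
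\[
A_j=\hat x(I_j)-a_j,\qquad B_j=\int_{I_j}\frac{t-t_j}{\lc}\,\hat x(dt),\qquad e_m=\int_{J_m}\omega\,d|\hat x|,
\]
\[
\cE_p=\|A\|_p+\|B\|_p+\|e\|_p .
\]
Here $A_j$ is the amplitude error at $t_j$ and $B_j$ measures the displacement of the estimate near $t_j$. The number $e_m$ records the spread of the estimate around $T$ and the spurious mass in one cell.

Cand\`es and Fernandez-Granda proved exact recovery \cite{CFG14} and stability \cite{CFG13} for $\Delta(T)\ge2\lc$. Under that condition, the three conclusions of the main theorem of \cite{FG13} amount to
\begin{equation}\label{eq:old}
\|A\|_\infty+\|e\|_1\le C\delta ;
\end{equation}
see also \cite{ACG}. The separation was lowered to $1.26\lc$ in \cite{FG16}. Tang, Bhaskar and Recht \cite{TBR} sharpened the analysis by using the concentration of the dual polynomials near $T$. For the penalized form of \eqref{eq:tv} and Gaussian noise of variance $\sigma^2$, they bound the errors by $Cs\sigma\sqrt{\log n/n}$. For bounded noise this line of argument gives
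\begin{equation}\label{eq:l1}
\cE_1\le C\sqrt s\,\eps ,
\end{equation}
and bounds of this type are proved for general kernels in \cite{PKP}. In these works the error at one spike is estimated by the total error, so the bound deteriorates when spikes are added, even far away. Finer results hold, under further hypotheses, when the noise is small compared with the \emph{weakest} spike \cite{DP,LT}. We ask: \emph{does \eqref{eq:tv} estimate each spike as accurately as if it were the only one?} The answer depends on the separation constant.

\begin{theorem}\label{thm:main}
There are numerical constants $C,\alpha>0$ such that, under \eqref{eq:data}, every solution of \eqref{eq:tv} has the following properties.
\begin{itemize}
\item[(i)] If $\Delta(T)\ge5\lc$, then $\cE_2\le C\eps$.
\item[(ii)] If $\Delta(T)\ge1.27\lc$, then \eqref{eq:l1} holds and $\cE_\infty\le Cs^{1/2-\alpha}\eps$.
\end{itemize}
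\end{theorem}

Since $s\le n$, part (ii) contains \eqref{eq:old}. It improves the bound on each local error by a power of $s$ over \eqref{eq:l1}. Part (i) removes the dependence on $s$ altogether, even after the squared errors are summed over the circle. In particular, every spurious spike has amplitude $O(\eps)$. For the positions we obtain the following.

\begin{corollary}\label{cor:loc}
Let $\Delta(T)\ge5\lc$ and let $C$ be as in Theorem~\ref{thm:main}. If $|a_j|\ge2C\eps$, then the support of $\hat x$ contains a point within $2\lc\sqrt{C\eps/|a_j|}$ of $t_j$. Moreover, the centers of mass $\bar t_j=\Re\big(\int_{I_j}t\,\hat x(dt)/\hat x(I_j)\big)$ satisfy
\[
\sum_{j:\,|a_j|\ge2C\eps}|a_j|^2\,|\bar t_j-t_j|^2\le(2C\lc\eps)^2 .
\]
\end{corollary}

Changing $a_j$ by $\eps$, or moving $t_j$ by $\lc\eps/(2\pi|a_j|)$, changes the data by at most $\delta$. Hence no estimator can improve the detection threshold, the amplitude error or the error of $\bar t_j$ by more than a constant factor.

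The next result shows that (i) is false under the hypothesis of \cite{FG13}, and that the power of $s$ in (ii) cannot be removed.

\begin{theorem}\label{thm:lower}
There is a numerical constant $c>0$ such that each of the following occurs for arbitrarily large $s$, with suitable $f_c$, $\delta>0$, $z$ and real $x$, the solution of \eqref{eq:tv} being unique:
\begin{itemize}
\item[(i)] $\Delta(T)=2\lc$ and $\|A\|_\infty\ge c\sqrt{\log s/\log\log s}\;\eps$;
\item[(ii)] $\Delta(T)=1.5\lc$ and $\|A\|_\infty\ge c\,s^{1/6}\eps$.
\end{itemize}
\end{theorem}

Optimal stability therefore has a separation threshold of its own, strictly above the one for exact recovery. It lies between $2\lc$ and $5\lc$. We do not determine it, nor the best value of $\alpha$.

Theorem~\ref{thm:main}(i) comes from an inequality that involves no noise model. Call a measure $\hat x$ \emph{minimal} if it has the least total variation among the measures with the same image under $\F$. Write
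\[
w(t)=\sum_{|k|\le f_c}\F(\hat x-x)(k)\,e^{2\pi ikt}.
\]

\begin{theorem}\label{thm:lp}
There is a numerical constant $C_0$ with the following property. Let $2\le p<\infty$ and $\Delta(T)\ge C_0p\lc$, or let $p=2$ and $\Delta(T)\ge5\lc$. Then every minimal measure $\hat x$ satisfies
\begin{equation}\label{eq:lp}
\cE_p\le C_p\,f_c^{1/p-1}\|w\|_{L^p},
\end{equation}
where $C_p$ depends only on $p$. Conversely, if $M$ is an integer with $3\le M<2p$, no such constant exists for $\Delta(T)=M\lc/2$.
\end{theorem}

\begin{corollary}\label{cor:lasso}
Under the hypotheses on $p$ and $T$ for \eqref{eq:lp}, let $\hat x$ minimize $\frac12\|\F\tilde x-y\|_2^2+\gamma\TV{\tilde x}$, where $\gamma>0$. If $\|\F^*z\|_{L^\infty}\le c_*\gamma$ for a small enough numerical constant $c_*$, then $\cE_p\le C'_p\,s^{1/p}\gamma/n$.
\end{corollary}

For Gaussian noise, the hypothesis holds with high probability when $\gamma=C\sigma\sqrt{n\log n}$ \cite{TBR}. The factor $s$ in the single-spike bounds of \cite{TBR} thus drops to $\sqrt s$ at separation $5\lc$, and to $s^{1/p}$ at separation $C_0p\lc$.

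The proofs of \eqref{eq:old} and \eqref{eq:l1} test $\hat x-x$ against polynomials determined by $x$. We test it against a weighted version of the dual polynomial of $\hat x$. A weight normally raises the degree beyond $f_c$, but the excess frequencies can be canceled by a term involving the conjugate function of the weight. The main technical step, Lemma~\ref{lem:key}, produces nonnegative weights that vanish on $T$ together with their conjugates.

\section{Proof of Theorem~\ref{thm:main}}
This section also proves \eqref{eq:lp} and the corollaries. We write $N=f_c$, $h=\hat x-x$, $\mu=\omega|\hat x|$ and $\rho(t)=(1+N|t|)^{-2}$, where $|t|$ is the distance to $0$ on the circle. The symbol $\lesssim$ hides a numerical constant. Let $\cP_D$ denote the trigonometric polynomials of degree at most $D$, and put $\ip gh=\int\bar g\,dh$. Then $\ip gh=\int\bar gw\,dt$ for $g\in\cP_N$. The Fej\'er kernel $F_D(t)=\sum_{|k|<D}(1-|k|/D)e^{2\pi ikt}$ is nonnegative, has integral one, and satisfies
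\begin{equation}\label{eq:fejer}
|F_D^{(\ell)}(t)|\lesssim D^{\ell+1}(1+D|t|)^{-2}\quad(\ell\le2),\qquad F_D(t)\gtrsim D\quad\big(|t|\le\tfrac1{2D}\big).
\end{equation}
Besides Bernstein's inequality, we quote three results.
\begin{itemize}
\item[(a)] \emph{Montgomery--Vaughan} \cite{MV}. If real numbers $\xi_j$ are $d$-separated, the matrix with zero diagonal and entries $1/(\xi_j-\xi_l)$ has spectral norm at most $\pi/d$. If they are $d$-separated modulo one, the Gram matrix of the vectors $(e^{2\pi ik\xi_j})_k$, with $k$ running over $L$ consecutive integers, has its spectrum in $[L-1/d,L+1/d]$.
\item[(b)] \emph{Sign interpolation} \cite[Proposition 2.3]{FG16}. If $N_0\ge10^3$, any unimodular values on a $1.26/N_0$-separated subset of $\T$ are interpolated by an element of $\cP_{N_0}$ bounded by one.
\item[(c)] \emph{M.~Riesz} \cite{Zyg}. For $2\le p<\infty$ and $p'=p/(p-1)$, the conjugate function $\tilde\phi$ of $\phi$ satisfies $\|\tilde\phi\|_{L^{p'}}\lesssim p\|\phi\|_{L^{p'}}$.
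\end{itemize}

Our first lemma, proved in Section~\ref{sec:basic}, supplies polynomials of the kind used in \cite{FG13,CFG13,TBR}.

\begin{lemma}\label{lem:basic}
Let $\Delta(T)\ge1.27\lc$. There are real $U_j,V_j\in\cP_N$ with
\[
U_j(t_l)=\lc V_j'(t_l)=\delta_{jl},\qquad U_j'(t_l)=V_j(t_l)=0,\qquad |U_j^{(\ell)}(t)|+|V_j^{(\ell)}(t)|\lesssim N^\ell\rho(t-t_j)
\]
for $\ell\le2$. There is also $q\in\cP_N$ with $q(t_j)=a_j/|a_j|$, $|q|\le1-c_1\omega$ and $\|q\|_{L^2}\lesssim\sqrt{s/N}$, where $c_1>0$ is numerical.
\end{lemma}

As in those papers, the lemma reduces everything to a bound on $e$. Suppose that $v>0$ varies by a bounded factor on each $I_j$ and that $|u^{(\ell)}|\le N^\ell v$ for $\ell\le2$. Taylor's formula on the $I_j$, and $\omega\gtrsim1$ elsewhere, give
\begin{equation}\label{eq:taylor}
\Big|\int u\,dh-\sum_j\big(u(t_j)A_j+\lc u'(t_j)B_j\big)\Big|\lesssim\int v\,d\mu .
\end{equation}
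Applied to $U_j$ and $V_j$, this yields
\begin{equation}\label{eq:AB}
|A_j|+|B_j|\lesssim w_j+\int\rho(t-t_j)\,\mu(dt),\qquad w_j:=\int\rho(t-t_j)|w(t)|\,dt .
\end{equation}
We have $\sum_j\rho(t-t_j)\lesssim1$ and $\int\rho\lesssim1/N$. By Schur's test and H\"older's inequality, for $1\le p\le\infty$,
\begin{equation}\label{eq:reduce}
\cE_p\lesssim\|e\|_p+\|(w_j)\|_p,\qquad\|(w_j)\|_p\lesssim N^{1/p-1}\|w\|_{L^p}.
\end{equation}

The next two lemmas are the new ingredients. A polynomial is called \emph{analytic} if it has no negative frequencies. The first lemma is proved in Section~\ref{sec:key}.

\begin{lemma}\label{lem:key}
Let $p$ and $T$ be as required for \eqref{eq:lp}, and let $u_0,\dots,u_{N-1}\ge0$. There is an analytic polynomial $W$ of degree at most $0.995N$ such that
\[
W=0\ \text{on }T,\qquad\Re W\ge u_m\omega\ \text{on each }J_m,\qquad\|W\|_{L^{p'}}\le C_pN^{-1/p'}\|u\|_{p'} .
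\]
\end{lemma}

\begin{lemma}\label{lem:degree}
Let $W$ be analytic of degree at most $D\le N$. Let $\Lambda$ be a Fourier multiplier whose symbol satisfies $\Lambda_k=|k|$ for $N-D\le|k|\le N$. Then, for every $G\in\cP_N$,
\[
\mathcal L_WG:=\frac1N\Big(\Re W\cdot\Lambda G-\Im W\cdot\frac{G'}{2\pi}\Big)\in\cP_N .
\]
\end{lemma}
\begin{proof}
For $G=e^{2\pi ikt}$ we have $2N\mathcal L_WG=(\Lambda_k-k)WG+(\Lambda_k+k)\overline WG$. The first term vanishes if $k\ge N-D$ and lies in $\cP_N$ otherwise. The second term is symmetric.
\end{proof}

\paragraph{Proof of \eqref{eq:lp} and of part (i).}
Let $\hat x$ be minimal. By the Hahn--Banach theorem, $\TV{\hat x}$ is the norm of $\hat x$ as a functional on $(\cP_N,\|\cdot\|_\infty)$. Hence there is $\hat q\in\cP_N$ with
\begin{equation}\label{eq:dual}
\|\hat q\|_\infty\le1,\qquad\hat x=\hat q\,|\hat x| .
\end{equation}
On the support of $\hat x$, the function $|\hat q|^2$ attains its maximum $1$, so $\Re(\bar{\hat q}\hat q')=0$ there.

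Take $N_1=\lfloor N/200\rfloor$ and $\Lambda_k=\max\{|k|,N_1\}$. For $|k|\le N$ this equals $N-(N-|k|)_++(N_1-|k|)_+$. The last two terms are multiples of Fej\'er multipliers, so $\|\Lambda\hat q\|_\infty\le3N$. Also
\[
\Lambda G(t)=\int_0^1\frac{2G(t)-\cos(2\pi N_1\tau)\big(G(t+\tau)+G(t-\tau)\big)}{4\sin^2\pi\tau}\,d\tau .
\]
Indeed, $\int_0^1\sin^2(\pi k\tau)/\sin^2(\pi\tau)\,d\tau=|k|$, so the right side has symbol $\frac12(|k+N_1|+|k-N_1|)$. Wherever $|\hat q|=1$ we therefore have
\begin{equation}\label{eq:max}
\Re(\bar{\hat q}\,\Lambda\hat q)\ge\int_0^1\frac{1-|\cos2\pi N_1\tau|}{2\sin^2\pi\tau}\,d\tau\ge\int_0^1\frac{\sin^22\pi N_1\tau}{4\sin^2\pi\tau}\,d\tau=\frac{N_1}2 .
\end{equation}

Let $u\ge0$ have $\|u\|_{p'}=1$, take $W$ from Lemma~\ref{lem:key}, and set $g=\mathcal L_W\hat q$. Then $g\in\cP_N$ by Lemma~\ref{lem:degree}, and $|g|\le4|W|$. In particular $g$ vanishes on $T$, so $\ip gx=0$. By \eqref{eq:dual} and \eqref{eq:max},
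\[
\sum_mu_me_m\le\int\Re W\,d|\hat x|\lesssim\Re\ip g{\hat x}=\Re\ip gh\le4\|W\|_{L^{p'}}\|w\|_{L^p}.
\]
Maximizing over $u$ and using \eqref{eq:reduce} proves \eqref{eq:lp}. A solution of \eqref{eq:tv} is minimal and has $\|w\|_{L^2}\le2\delta$, so the case $p=2$ gives (i). \qed

\medskip
For part (ii) we use a weight that does not vanish on $T$ but has a small conjugate. The next lemma is proved in Section~\ref{sec:power}.

\begin{lemma}\label{lem:power}
Let $0<\alpha\le3/4$, let $D\ge1$ be an integer and put $v(t)=(1+D|t|)^{-\alpha}$. There is a polynomial $W_\alpha=\sum_{k=0}^{D-1}\nu_ke^{2\pi ikt}$, with real part $\phi$ and imaginary part $\psi$, such that
\[
0<\nu_k\le D^{-\alpha}(k+1)^{\alpha-1},\qquad\phi\gtrsim v,\qquad|\psi|\le\tan(\pi\alpha/2)\,\phi,\qquad|W_\alpha^{(\ell)}|\lesssim D^\ell v\quad(\ell\le2).
\]
The constants do not depend on $\alpha$. If $D\ge2$, then $\psi>0$ on $(0,1/2)$.
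\end{lemma}

\paragraph{Proof of part (ii).}
Since $\TV{\hat x}\le\TV x=\ip qx$,
\[
c_1\|e\|_1\le\TV{\hat x}-\Re\ip q{\hat x}\le-\Re\ip qh\le2\delta\|q\|_{L^2}\lesssim\sqrt s\,\eps .
\]
Together with \eqref{eq:reduce} and $\|(w_j)\|_1\le\sqrt s\|(w_j)\|_2$, this gives \eqref{eq:l1}.

Put $G=\hat q-q$. For every continuous $\phi\ge0$,
\begin{equation}\label{eq:mono}
\Re\ip{\phi G}h=\int\phi\,\big(1-\Re(\bar q\hat q)\big)\,d(|\hat x|+|x|)\ge c_1\int\phi\,d\mu .
\end{equation}
Let $\alpha\le1/4$ be a constant to be chosen. If $N<1/\alpha$, then $s<1/\alpha$ and \eqref{eq:l1} suffices. Otherwise take $D=\lceil\alpha N\rceil\le2\alpha N$ in Lemma~\ref{lem:power}, and use the multiplier
\[
\Lambda_k=N-\big(D-|k-(N-D)|\big)_+-\big(D-|k+(N-D)|\big)_+ .
\]
It satisfies the hypothesis of Lemma~\ref{lem:degree}, and $\|(\Lambda-N)G\|_\infty\le2D\|G\|_\infty\le4D$. Set $g=\mathcal L_{W_\alpha}G$ and $S=\int v\,d\mu$. The implicit constants below do not depend on $\alpha$.

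Split $W_\alpha=W_1+W_2$, where $W_1$ contains the frequencies with $k+1\le D/s$. The bound on $\nu_k$ gives $\|W_1\|_\infty\le s^{-\alpha}/\alpha$ and $\|W_2\|_{L^2}\lesssim s^{1/2-\alpha}D^{-1/2}$. Both $\mathcal L_{W_1}G$ and $\mathcal L_{W_2}G$ belong to $\cP_N$. We estimate the first by \eqref{eq:taylor} and Bernstein's inequality, and the second by Cauchy--Schwarz:
\begin{equation}\label{eq:gh}
|\ip gh|\lesssim\|W_1\|_\infty\cE_1+\|W_2\|_{L^2}\,\delta\lesssim\alpha^{-1}s^{1/2-\alpha}\eps .
\end{equation}

Next, $|\psi^{(\ell)}|\lesssim\alpha N^\ell v$ for $\ell\le2$. Hence
\[
u:=g-\phi G=\frac1N\Big(\phi\,(\Lambda-N)G-\psi\,\frac{G'}{2\pi}\Big)
\]
satisfies $|u^{(\ell)}|\lesssim\alpha N^\ell v$. From $v(t_j)\le v(t)(1+N|t-t_j|)^{1/4}$ we get $\sum_jv(t_j)\rho(t-t_j)\lesssim v(t)$. By separation, $\sum_jv(t_j)^2\lesssim\sum_{l=1}^s(\alpha l)^{-2\alpha}\lesssim s^{1-2\alpha}$. Thus \eqref{eq:taylor}, \eqref{eq:AB} and $\|(w_j)\|_2\lesssim\eps$ give
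\[
|\ip uh|\lesssim\alpha\Big(S+\sum_jv(t_j)w_j\Big)\lesssim\alpha S+s^{1/2-\alpha}\eps .
\]
Combining this with \eqref{eq:mono} and \eqref{eq:gh} yields $S\le C\alpha S+C\alpha^{-1}s^{1/2-\alpha}\eps$, with $C$ independent of $\alpha$. Fix $\alpha$ so that $C\alpha\le1/2$. Since $v\ge1/2$ on $J_0$, we obtain $e_0\lesssim s^{1/2-\alpha}\eps$. Translating $W_\alpha$ gives the same bound for every $e_m$. Finally, $\|(w_j)\|_\infty\lesssim\eps$ and \eqref{eq:reduce} give the bound on $\cE_\infty$. \qed

\paragraph{Proof of Corollary~\ref{cor:loc}.}
For the spikes in question $|\hat x|(I_j)\ge|\hat x(I_j)|\ge|a_j|/2$. The arc $I_j$ meets at most two cells, so $\int_{I_j}(t-t_j)^2\,d|\hat x|\le2C\eps\lc^2$. This gives the first claim. The second follows from $|\bar t_j-t_j|\le2\lc|B_j|/|a_j|$. \qed

\paragraph{Proof of Corollary~\ref{cor:lasso}.}
By the optimality conditions, $\hat q=(\F^*z-w)/\gamma$ satisfies \eqref{eq:dual}. Thus $\hat x$ is minimal and $\|w\|_{L^\infty}\le2\gamma$. By \eqref{eq:taylor} and \eqref{eq:mono},
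\[
\|w\|_{L^2}^2=\Re\ip{\F^*z-\gamma(\hat q-q)-\gamma q}h\le\gamma\big(Cc_*\cE_1-c_1\|e\|_1+C\sqrt{s/N}\,\|w\|_{L^2}\big).
\]
Also $\cE_1\lesssim\|e\|_1+\sqrt{s/N}\|w\|_{L^2}$ by \eqref{eq:reduce}. For small $c_*$ we recover the denoising bound $\|w\|_{L^2}\lesssim\gamma\sqrt{s/N}$ of \cite{TBR}. Hence $\|w\|_{L^p}\lesssim\gamma(s/N)^{1/p}$, and \eqref{eq:lp} applies. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}\label{sec:basic}
Let $r=\lfloor N/1000\rfloor\ge N/2000$. For $\tau\in\T$, let $T_\tau$ consist of the points of $T$ at distance at least $1.27\lc$ from $\tau$. The set $T_\tau\cup\{\tau\}$ is $1.27\lc$-separated, and $T\setminus T_\tau$ has at most two points. Define
\[
\xi_\tau(t)=\prod_{t_j\in T\setminus T_\tau}\sin^2\big(\pi r(t-t_j)\big)\in\cP_{2r}.
\]
Then $0\le\xi_\tau\le1$, and $\xi_\tau(t)\gtrsim\omega(t)$ for $|t-\tau|\le\lc$. Indeed, each factor is at least $4r^2|t-t_j|^2$ there, and if there are two factors, one of the two distances exceeds $\lc/2$.

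Let $S_\tau$ be the polynomial of least $L^2$ norm, with frequencies $0,\dots,\lceil0.85N\rceil-1$, that equals one at $\tau$ and vanishes on $T_\tau$. By (a), the Gram matrix of this interpolation problem has eigenvalues at least $0.06N$. Hence $\|S_\tau\|_{L^2}^2\lesssim1/N$ and $\|S_\tau\|_\infty\lesssim1$. Set
\[
R_\tau(t)=|S_\tau(t)|^2F_r(t-\tau)/r .
\]
This nonnegative polynomial has degree at most $0.85N+r$, equals one at $\tau$, and has double zeros on $T_\tau$. By \eqref{eq:fejer} and Bernstein's inequality, $|R_\tau^{(\ell)}(t)|\lesssim N^\ell\rho(t-\tau)$ for $\ell\le2$. We may therefore take
\[
V_j(t)=\frac N{2\pi r}\sin\big(2\pi r(t-t_j)\big)R_{t_j}(t),\qquad U_j=R_{t_j}-\lc R_{t_j}'(t_j)V_j .
\]
Fix a numerical integer $H_0\ge13$ such that $R_\tau(t)\ge1/2$ whenever $|t-\tau|\le\lc/H_0$. Let $\cG\subset\T$ be the grid of multiples of $\lc/H_0$.

To construct $q$, apply (b) with $N_0=\lceil126N/127\rceil$, which satisfies $10^3\le N_0\le N-4r$. It gives $q_*\in\cP_{N_0}$, bounded by one, that interpolates the signs $a_j/|a_j|$ on $T$. It also gives $q_\tau\in\cP_{N_0}$, bounded by one, that interpolates the signs on $T_\tau$ and vanishes at $\tau$: average two interpolants with values $\pm1$ at $\tau$. By Bernstein's inequality, $|q_\tau|\le1/2$ within $\lc/H_0$ of $\tau$. The polynomial
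\[
q_0(t)=\sum_{\tau\in\cG}\frac{F_r(t-\tau)}{H_0N}\Big(\xi_\tau(t)q_\tau(t)+\big(1-\xi_\tau(t)\big)q_*(t)\Big)\in\cP_{N-r}
\]
is a pointwise convex combination of functions that are bounded by one and interpolate the signs on $T$. The term with $\tau$ nearest to $t$ shows that $|q_0|\le1-2c_1\omega$ for a numerical $c_1>0$.

It remains to localize $q_0$. For $H\ge2$, let $\zeta$ be the convolution of $F_r$ with the indicator of $\{\dist(\cdot,T)>H\lc\}$. Then $0\le\zeta\le1$ and $\int(1-\zeta)\le2Hs/N$. Put
\[
u=\zeta q_0,\qquad u_T=\sum_j\big(u(t_j)U_j+\lc u'(t_j)V_j\big),\qquad q=q_0-u+u_T\in\cP_N .
\]
By \eqref{eq:fejer}, $|u^{(\ell)}|\lesssim N^\ell/H$ within $\lc$ of $T$, for $\ell\le2$. Hence $|u_T^{(\ell)}|\lesssim N^\ell/H$ everywhere. Since $u_T-u$ has double zeros on $T$, we get $|q-q_0|\lesssim\omega/H$ within $\lc$ of $T$. Elsewhere $\omega=1$ and $|q|\le(1-\zeta)|q_0|+C/H$. A large numerical $H$ thus gives $|q|\le1-c_1\omega$ and $\|q\|_{L^2}^2\le\|q\|_{L^1}\lesssim s/N$. \qed

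\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}
With the notation of Section~\ref{sec:basic} and a large numerical $C$, let
\[
\phi_*=C\sum_mu_m\sum_{\tau\in\cG\cap J_m}R_\tau\xi_\tau .
\]
This polynomial has degree at most $0.86N$, vanishes on $T$, and satisfies $\phi_*\ge u_m\omega$ on $J_m$. Since $\phi_*(t)\lesssim\sum_mu_m\rho(t-m\lc)$, we have $\|\phi_*\|_{L^{p'}}\lesssim N^{-1/p'}\|u\|_{p'}$. We will make its conjugate vanish on $T$ by adding a nonnegative bump to the left or to the right of each $t_j$.

\paragraph{The bumps.}
Let $L$ be the least odd integer that is at least $0.99N$, and rescale the circle to have length $L$. Then $T$ is $M$-separated, with $M=4.95$ in the case $p=2$, $\Delta(T)\ge5\lc$, and with $M=0.99C_0p\ge4.95$ in the general case. Let $\cH$ be the space of real $L$-periodic trigonometric polynomials of degree at most $(L-1)/2$, with the norm of $L^2(0,L)$. Define
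\[
K(t)=\frac{\sin\pi t}{L\sin(\pi t/L)},\qquad\chi(t)=\frac\pi L\cot\frac{\pi t}L,\qquad\kappa(t)=\frac\pi{L|\sin(\pi t/L)|}.
\]
The reproducing kernel of $\cH$ is $K(t-\tau)$, and $\tilde\phi(\tau)=-\pi^{-1}\,\mathrm{p.v.}\!\int_0^L\phi(t)\chi(t-\tau)\,dt$.

Given $b\in\mathbb R^s$, put $\tau_j=t_j+1$ if $b_j\ge0$, and $\tau_j=t_j-1$ otherwise. Let $\Sigma=(K(t_j-t_l))_{j,l}$. By (a),
\begin{equation}\label{eq:sieve}
\Sigma\succeq\frac{M-1}M\,I,\qquad\sum_jP(\tau_j)^2\le\frac{M-1}{M-2}\|P\|^2\quad(P\in\cH).
\end{equation}
Let $\Pi$ be the orthogonal projection of $\cH$ onto the polynomials that vanish on $T$, and set
\[
P_j=\Pi K(\cdot-\tau_j)=K(\cdot-\tau_j)-\sum_lc_{jl}K(\cdot-t_l).
\]
Here $\mathbf c=(c_{jl})=\mathbf k\Sigma^{-1}$, where $\mathbf k=(K(\tau_j-t_l))_{j,l}$. Note that $P_j(\tau_j)=\|P_j\|^2\le1$; by \eqref{eq:rows} below this number is positive. Define
\[
\phi_b=\sum_j|b_j|\,\frac{P_j^2}{P_j(\tau_j)},\qquad\Gamma(b)_l=-\pi\tilde\phi_b(t_l).
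\]
The map $\Gamma$ is continuous on $\mathbb R^s$, because $P_j$ depends only on the sign of $b_j$. We claim that
\begin{equation}\label{eq:claim}
\|\Gamma(b)-b\|_{p'}\le0.99\,\|b\|_{p'} .
\end{equation}

Assume this for now, and let $\beta_l=\pi\tilde\phi_*(t_l)$. The map $b\mapsto\beta+b-\Gamma(b)$ sends the $\ell_{p'}$ ball of radius $100\|\beta\|_{p'}$ into itself. By Brouwer's theorem, this ball contains a solution of $\Gamma(b)=\beta$. For $\phi=\phi_*+\phi_b$, the analytic polynomial $W=\phi+i\tilde\phi$ then vanishes on $T$. Its degree is at most $L-1\le0.995N$, and $\Re W\ge\phi_*$.

To bound its norm, note that $|\beta_l|\le\pi\int_{t_l}^{t_l+1}(|\tilde\phi_*|+|\tilde\phi_*'|)$. Bernstein's inequality and (c) give $\|\beta\|_{p'}\lesssim p\|\phi_*\|_{L^{p'}(0,L)}$. Each bump $P_j^2/P_j(\tau_j)$ has integral one. The sum of the bumps is bounded, by \eqref{eq:sieve}, \eqref{eq:rows} and the symmetry $P_j(t)=(\Pi K(\cdot-t))(\tau_j)$. H\"older's inequality therefore gives $\|\phi_b\|_{L^{p'}(0,L)}\lesssim\|b\|_{p'}$. Using (c) again, $\|W\|_{L^{p'}}\lesssim p^2\|\phi_*\|_{L^{p'}}$. This inequality is unchanged by rescaling, so only \eqref{eq:claim} remains to be proved.

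\paragraph{An exact formula for $\Gamma$.}
Since $P_j(t_l)=0$, the function $P_j\chi(\cdot-t_l)$ belongs to $\cH$. It equals $P_j'(t_l)$ at $t_l$ and vanishes on the rest of $T$. Its inner product with $P_j$ is thus
\[
\int_0^LP_j(t)^2\chi(t-t_l)\,dt=P_j(\tau_j)\chi(\tau_j-t_l)-c_{jl}P_j'(t_l).
\]
Writing $|b|=(|b_j|)_j$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma(b)=\chi(1)\,b+(X+Y-Z)\,|b| ,
\end{equation}
where $X$ and $Y$ have zero diagonal and
\[
X_{lj}=\chi(t_j-t_l),\quad Y_{lj}=\chi(\tau_j-t_l)-\chi(t_j-t_l)\quad(j\ne l),\qquad Z_{lj}=\frac{c_{jl}P_j'(t_l)}{P_j(\tau_j)} .
\]

\paragraph{Proof of \eqref{eq:claim} for $p=2$.}
As $L>1000$, we have $0.999\le\chi(1)\le1$ and $|K'(\pm1)|\le1.001$. Also $K(\pm1)=K'(0)=0$ and $|K|\le\kappa/\pi$. For $|t|\ge3.95$, the bound $|\chi(t)|\le1/|t|$ gives
\[
|K'(t)|=\kappa(t)\,\big|\cos\pi t-\pi^{-1}\chi(t)\sin\pi t\big|\le1.004\,\kappa(t).
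\]
We have $\kappa(t)^2=\sum_{k\in\mathbb Z}(t+kL)^{-2}$, and the periodic extension of $T$ is $M$-separated. Hence, with either index fixed and the other summed over $j\ne l$,
\[
\sum\kappa(t_j-t_l)^2\le\kappa_0^2:=\frac{\pi^2}{3M^2},\qquad\sum\kappa(\tau_j-t_l)^2\le\kappa_1^2:=2\sum_{k\ge1}\frac1{(kM-1)^2}.
\]
For $M\ge4.95$ we have $\kappa_0\le0.367$ and $\kappa_1\le0.435$. For the latter, sum three terms and bound the rest, by convexity, by the integral from $3.5$.

Apply the first part of (a) to $R$ periods of $T$ with periodic coefficients, divide by $R$, and let $R\to\infty$. The partial fraction expansion of the cotangent gives
\[
\|X\|\le\pi/M\le0.635 .
\]
The subtraction formula for cotangents gives $|Y_{lj}|\le\kappa(\tau_j-t_l)\kappa(t_j-t_l)$. All absolute row and column sums of $Y$ are therefore at most $\kappa_0\kappa_1$, and $\|Y\|\le0.160$.

We turn to $Z$. The rows and columns of $\mathbf k$ have Euclidean norm at most $\kappa_1/\pi$. By \eqref{eq:sieve},
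\begin{equation}\label{eq:rows}
\Big(\sum_lc_{jl}^2\Big)^{1/2}\le\frac{\kappa_1M}{\pi(M-1)}\le0.174,\qquad P_j(\tau_j)\ge1-0.174\,\frac{\kappa_1}\pi\ge0.975 .
\end{equation}
The equation $P_j(t_j)=0$ reads $c_{jj}=-\sum_{l\ne j}c_{jl}K(t_j-t_l)$, so $|c_{jj}|\le0.174\,\kappa_0/\pi\le0.0204$. For a vector $v$, the entries of $\mathbf cv$ are the values at the $\tau_j$ of $\sum_l(\Sigma^{-1}v)_lK(\cdot-t_l)$. This polynomial has squared norm $v^{\top}\Sigma^{-1}v$, so \eqref{eq:sieve} gives $\|\mathbf c\|\le\sqrt{M/(M-2)}\le1.296$.

Write $P_j'(t_l)=\delta_{jl}K'(t_j-\tau_j)+d_{jl}$, where
\[
d_{jl}=(1-\delta_{jl})K'(t_l-\tau_j)-\sum_mc_{jm}K'(t_l-t_m).
\]
For each $l$,
\begin{equation}\label{eq:cols}
\Big(\sum_jd_{jl}^2\Big)^{1/2}\le1.004\,(\kappa_1+1.296\,\kappa_0)\le0.915 .
\end{equation}
By Cauchy--Schwarz, the spectral norm of the entrywise product $(c_{jl}d_{jl})$ is at most the largest row norm of $\mathbf c$ times the largest column norm of $(d_{jl})$. Hence
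\[
\|Z\|\le\frac{0.174\cdot0.915+0.0204\cdot1.001}{0.975}\le0.185 .
\]
Since $0.001+0.635+0.160+0.185<0.99$, \eqref{eq:claim} follows from \eqref{eq:Gamma}.

\paragraph{Proof of \eqref{eq:claim} for general $p$.}
We have $\kappa_0,\kappa_1\lesssim1/M$. The rows of $\mathbf c$ have Euclidean norm $O(1/M)$ by \eqref{eq:rows}. So do its columns, because $\mathbf c=\mathbf k-\mathbf c(\Sigma-I)$. The matrix $(P_j'(t_l))_{j,l}$ has bounded column norms by \eqref{eq:cols}, and bounded row norms by (a) and $\|P_j'\|\le\pi$. Thus $Z$, like $Y$, has absolute row and column sums $O(1/M)$. Both matrices therefore have norm $O(1/M)$ on $\ell_{p'}$.

Let $Q_j$ be the arc of length $M/2$ centered at $t_j$. Let $\bar X_{lj}$ be the mean of $\chi(t-t')$ over $Q_j\times Q_l$, which is zero, as a principal value, when $j=l$. Applying (c) to step functions on these arcs shows that $\bar X$ has norm $O(p/M)$ on $\ell_{p'}$. Since $\chi'=-\kappa^2$, we have $|X_{lj}-\bar X_{lj}|\lesssim M\kappa(t_j-t_l)^2$ for $j\ne l$, and these numbers have row and column sums $O(1/M)$. Altogether
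\[
\|\Gamma(b)-b\|_{p'}\le(0.001+Cp/M)\|b\|_{p'},
\]
which gives \eqref{eq:claim} when $C_0$ is large. \qed

\subsection{Proof of Lemma~\ref{lem:power}}\label{sec:power}
Let $W_\alpha$ be the convolution of $F_D$ with $D^{-\alpha}(1-e^{2\pi it})^{-\alpha}$. The latter function takes values in the sector $|\arg|\le\pi\alpha/2$, and so does $W_\alpha$. Its modulus and real part are comparable to $(D|t|)^{-\alpha}$, uniformly for $\alpha\le3/4$. The bounds on $\phi$ and $W_\alpha^{(\ell)}$ now follow from \eqref{eq:fejer}. The coefficients are
\[
\nu_k=D^{-\alpha}\Big(1-\frac kD\Big)_+\prod_{l=1}^k\Big(1-\frac{1-\alpha}l\Big),
\]
and $1-(1-\alpha)/l\le(1+1/l)^{\alpha-1}$ gives the bound on them.

For the last claim we use a classical argument of Fej\'er. The sequence $(\nu_k)_{k\ge0}$ is convex, being a product of nonnegative, nonincreasing, convex sequences. It is therefore a nonnegative combination of the sequences $(l-k)_+$, $1\le l\le D$, with positive weight on $l=D$. For $0<\theta<\pi$,
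\[
\sum_{k\ge0}(l-k)_+\sin k\theta=\frac{l\sin\theta-\sin l\theta}{4\sin^2(\theta/2)}\ge0,
\]
with strict inequality if $l\ge2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
The same construction proves the converse in Theorem~\ref{thm:lp}. It uses the power functions that are extremal in M.~Riesz's theorem. Its critical case is analogous to Levinson's example for Kadec's $1/4$-theorem \cite{Young}.

Fix an integer $M\ge3$; constants may now depend on $M$. Let $N=f_c$ be a large multiple of $2M$, and put $S=2N/M$ and $u_k=k/(2N)$ for $0\le k<2N$. Take $\phi$ and $\psi$ from Lemma~\ref{lem:power} with $D=S/4$ and $\alpha=2/M+\eta$, where $0\le\eta\le1/12$.

\paragraph{A quadrature identity.}
The meromorphic function
\[
E(t)=\phi(t)-\psi(t)\cot(\pi St)=\sum_{k=0}^{D-1}\nu_k\frac{\sin\pi(S-2k)t}{\sin\pi St}
\]
tends to $\nu_0$ as $\Im t\to\pm\infty$. For $P\in\cP_N$, summing the residues of $2\pi NP(t)E(t)/\sin(2\pi Nt)$ over one period gives
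\begin{equation}\label{eq:res}
\sum_k(-1)^km_kP(u_k)-\sum_{M\mid k}(-1)^k\frac{\psi(u_k)}{\pi S}P'(u_k)=2N\nu_0(P_N+P_{-N}).
\end{equation}
Here $P_{\pm N}$ are the extreme coefficients of $P$, and
\[
m_k=\phi(u_k)-\psi(u_k)\cot\frac{\pi k}M\quad(M\nmid k),\qquad m_k=\phi(u_k)-\frac{\psi'(u_k)}{\pi S}\quad(M\mid k).
\]
We have $m_0=\sum_k\nu_k(1-2k/S)\ge\phi(0)/2\gtrsim1$. Also $m_N\ge0$, because $\psi'(1/2)\le0$. For $M\nmid k$,
\[
m_k\ge\phi(u_k)\Big(1-\tan\frac{\pi\alpha}2\cot\frac\pi M\Big)\ge-C\eta\,\phi(u_k).
\]
Put $d_k=\max\{-m_k,0\}$ if $M\nmid k$, and $d_k=0$ otherwise.

\paragraph{The signal and the estimate.}
Let $\cK$ be the set of multiples of $M$ in $[0,2N)$ other than $N$, so that $s=|\cK|=S-1$. For small $\xi>0$, put $b_0=1/\xi$, and $b_k=|\psi(u_k)|/(\pi S\xi)>0$ for the other $k\in\cK$. For $\theta\ge0$, define
\[
x=\sum_{k\in\cK}(-1)^k(b_k+\theta)\,\delta_{u_k+\xi\sgn\psi(u_k)},\qquad
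\hat x=\sum_{k\in\cK}(-1)^kb_k\delta_{u_k}+\sum_k(-1)^k(m_k+d_k)\delta_{u_k}.
\]
The spike of $x$ at the origin is not displaced. Those in $(0,1/2)$ all move by $\xi$, those in $(1/2,1)$ all move by $-\xi$, and there is none at $1/2$. Hence $\Delta(T)=M\lc/2$ for small $\xi$. The grid spacing is $\lc/2$, so the amplitude error at the origin is $m_0-\theta$.

For small $\xi$, the coefficient of $\delta_{u_k}$ in $\hat x$ is $(-1)^k$ times a nonnegative number. Thus \eqref{eq:dual} holds with $\hat q(t)=\cos2\pi Nt$, and $\hat x$ is minimal. By \eqref{eq:res}, as $\xi\to0$,
\begin{equation}\label{eq:limit}
\int P\,dh\longrightarrow2N\nu_0(P_N+P_{-N})+\sum_k(-1)^k\big(d_k-\theta\,\mathbf 1_{\cK}(k)\big)P(u_k),\qquad P\in\cP_N .
\end{equation}

First take $\eta=\theta=0$. Then $d=0$, and $w\to4N\nu_0\cos2\pi Nt$ uniformly. For small $\xi$ we get $N^{1/p-1}\|w\|_{L^p}\lesssim N^{1/p-2/M}$, while $\cE_p\ge m_0\gtrsim1$. Letting $N\to\infty$ proves the converse in Theorem~\ref{thm:lp}.

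\paragraph{The noise.}
Now set $\delta_1=3N\nu_0+2\sqrt N\|d\|_2$ and $\theta=2\delta_1/s$. Parseval's identity on the grid gives $\|\F\sum_kv_k\delta_{u_k}\|_2\le2\sqrt N\|v\|_2$ for any vector $v$. Hence \eqref{eq:limit} shows that, for small $\xi$ and a constant $C_1$,
\[
\|\F h\|_2\le C_1\delta_1,\qquad\ip{\hat q}h\le-\delta_1 .
\]
Let $\mathbf v$ be the unit vector with entries $1/\sqrt2$ at the frequencies $\pm N$. Take $\delta=C_1^2\delta_1$ and $y=\F\hat x+\delta\mathbf v$. Then $z=y-\F x$ satisfies
\[
\|z\|_2^2=\|\F h\|_2^2+2\sqrt2\,\delta\ip{\hat q}h+\delta^2\le\delta^2 .
\]
The measure $\hat x$ is feasible in \eqref{eq:tv}, and every feasible $\tilde x$ satisfies
\[
\TV{\tilde x}\ge\Re\ip{\hat q}{\tilde x}=\TV{\hat x}+\frac{\delta+\Re\mathbf v^*(\F\tilde x-y)}{\sqrt2}\ge\TV{\hat x}.
\]
Equality forces $\tilde x$ to be supported on the $2N$ points $u_k$ and to satisfy $\F\tilde x=\F\hat x$. Thus $\hat x$ is the unique solution. The noise level satisfies
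\[
\eps\lesssim N^{1/2-\alpha}+\|d\|_2 .
\]

For (ii), take $M=3$ and $\eta=0$. Then $\eps\lesssim N^{-1/6}$. For (i), take $M=4$ and $\eta=\log\log N/\log N$. Then
\[
\|d\|_2^2\lesssim\eta^2\sum_{k\ge1}k^{-1-2\eta}\lesssim\eta,\qquad N^{1/2-\alpha}=\frac1{\log N},
\]
so $\eps\lesssim\sqrt\eta$. In both cases $\theta\lesssim\eps/\sqrt N\to0$, and hence $\|A\|_\infty\ge m_0-\theta\gtrsim1$ for large $N$. Since $s$ is comparable to $N$, the theorem follows. \qed

\end{document}
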